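\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\norm#1{\left\| #1 \right\|}
\def\setof#1{\left\{#1\right\}}
\def\ceiling#1{\left\lceil#1\right\rceil}
\def\pinv#1{{#1}^{\dagger}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{A Note on Preconditioning by Trees That Are Not Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} proved that the conjugate gradient, preconditioned by a low-stretch spanning tree, solves a Laplacian system with $m$ edges in $\widetilde{O}(m^{1/3}\ln(1/\epsilon))$ iterations. We ask what becomes of the exponent $1/3$ if the tree may have any edges and any weights, and we prove that it drops to zero. Every connected $n$-vertex graph with weights in $[1,n^{O(1)}]$ has a weighted tree on the same vertices with which the method, in exact arithmetic, needs only
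\[
\exp\left(O\left((\log n\log\log n)^{2/3}\right)\right)\ln(1/\epsilon)
\]
iterations. The tree can be found in expected polynomial time. The preconditioned system may be very ill-conditioned, but its eigenvalues lie in a few short intervals.
\end{abstract}

\section{Introduction}

Introductions to preconditioning one graph by another may be found in~\cite{SupportGraph,SupportTheory}.

Let $G=(V,E,w)$ be a connected, simple, weighted graph with $n\geq2$ vertices and $m$ edges. We identify a symmetric matrix $A$ with its quadratic form $A(x)=x^{T}Ax$, so the Laplacian of $G$ is
\[
L_G(x)=\sum_{(u,v)\in E}w(u,v)\,(x(u)-x(v))^2 .
\]
We write $\cut(S)$ for the weight of the edges leaving $S\subseteq V$, and $\deg(v)$ for $\cut(\setof{v})$. A vector $x$ solves $L_Gx=b$, for $b$ in the range of $L_G$, to \emph{accuracy} $\epsilon\in(0,1/2]$ if $L_G(x-\pinv{L_G}b)\leq\epsilon^2L_G(\pinv{L_G}b)$.

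If $T$ is a weighted tree on $V$, an iteration of the preconditioned conjugate gradient (PCG) with preconditioner $L_T$ takes time $O(m)$. When $T$ is a spanning tree of $G$ with the weights of $G$, Spielman and Woo~\cite{SW} showed that the trace of $L_G\pinv{L_T}$ is the total stretch of $G$ over $T$. Few eigenvalues can then be large, and the number of iterations is at most of order the cube root of the stretch times $\ln(1/\epsilon)$. The trees of optimal stretch $O(m\log n)$ recently constructed by Hajiaghayi~\cite{Hajiaghayi} make this cube root $O((m\log n)^{1/3})$. By taking the tree in a sparsifier of $G$~\cite{BSS}, one can lower it to $O((n\log n)^{1/3})$. We know of no earlier bound for general graphs with a smaller exponent, for any kind of tree.

An iteration is just as cheap when $T$ is not a subgraph of $G$. So we ask whether the exponent $1/3$ is a limitation of trees, or only of the way they have been chosen. Trees that are not subgraphs, and that have additional vertices, were introduced by Gremban, Miller and Zagha~\cite{GMZ}, and Maggs, Miller, Parekh, Ravi and Woo~\cite{MMPRW} bounded their condition numbers for general graphs. But condition numbers cannot answer our question. Effective resistances in a tree form a tree metric, and those in the $n$-cycle are within a factor $2$ of its distances. The distortion bound of Rabinovich and Raz~\cite{RR} thus implies that every tree has condition number $\Omega(n)$ relative to the cycle.

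We show that, for polynomially bounded weights, a single tree on $V$ nevertheless gives $n^{o(1)}\ln(1/\epsilon)$ iterations. The idea is as follows. Suppose that a vertex $b$ is a leaf attached to $v$ in $G$, and a leaf attached to a different vertex $u$ in $T$. At eigenvalues well below the ratio of its two weights, $b$ acts as an edge from $u$ to $v$ in the preconditioner. In this way a tree can imitate a graph with many cycles. The price is a group of additional eigenvalues near that ratio, and we are free to choose the ratio. The graph we imitate is a sum of nested Schur complements of $G$ with rapidly growing coefficients, relative to which $G$ has very few distinct eigenvalues. As $G$ may have no leaves, we first create them by contracting suitable sets, which we do by giving some edges of $T$ very large weights.

The Schur complements are chosen much as in the sparsified Cholesky algorithm of Kyng, Lee, Peng, Sachdeva and Spielman~\cite{KLPSS}, and are sampled in the manner of Spielman and Srivastava~\cite{SS}. That pendant vertices create spectral gaps by resonance was observed, in another setting, by Schenker and Aizenman~\cite{SA}. We do not improve the fastest Laplacian solvers, which use recursive preconditioners and take nearly linear time (see~\cite{JS}). Nor do we decide whether a reweighted spanning tree of $G$ can do as well as our tree. All arithmetic is assumed to be exact.

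\section{Preconditioning}

From now on the weights of $G$ lie in $[1,U]$, and we set
\[
N=\max(nU,16),\qquad \ell=\ln N,\qquad t=\ceiling{(\ell\ln\ell)^{1/3}} .
\]
The \emph{ratio} of an interval $[l,u]$ of positive numbers is $u/l$. We write $A\approx_fB$ if $B/f\preceq A\preceq fB$. Here are our results.

\begin{theorem}\label{thm:spectrum}
For every connected graph $G$ with weights in $[1,U]$, there is a weighted tree $T$ with vertex set $V$, not necessarily a subgraph of $G$, such that the nonzero eigenvalues of $L_G\pinv{L_T}$ are covered by $O(\ell/t)$ intervals whose ratios have product $e^{O(t^2)}$. These eigenvalues and the weights of $T$ lie between $e^{-O(\ell\ln\ell)}$ and $e^{O(\ell\ln\ell)}$. The tree can be found in expected time polynomial in $N$.
\end{theorem}

The conclusion does not depend on any fine tuning of weights.

\begin{corollary}\label{cor:robust}
With the same tree $T$, the eigenvalue bounds of Theorem~\ref{thm:spectrum} hold for $L_H\pinv{L_T}$ whenever $L_H\approx_fL_G$ and $f=\ell^{O(1)}$.
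\end{corollary}

\begin{theorem}\label{thm:time}
For $G$ and $T$ as in Theorem~\ref{thm:spectrum}, PCG with preconditioner $L_T$ solves $L_Gx=b$ to accuracy $\epsilon$, in exact arithmetic, within
\[
\exp\left(O\left((\log N\log\log N)^{2/3}\right)\right)\ln(1/\epsilon)
\]
iterations. The same holds for every $L_H$ as in Corollary~\ref{cor:robust}.
\end{theorem}

So, if $U=n^{O(1)}$, then once $T$ has been built each system is solved in time $m^{1+o(1)}\ln(1/\epsilon)$.

The proofs only use $N\geq nU$, so we may assume that $N$ exceeds any given constant. Put
\[
K=2\cdot16^{t},\qquad \sigma=\ceiling{N^{1/t}},\qquad P=\sigma K^3 .
\]
Then $K$ exceeds any fixed power of $\ell$, while $\ln P=O(\ell/t)$ and $P\leq N$. We call a number \emph{moderate} if it lies between $N^{-O(1)}$ and $N^{O(1)}$.

For positive definite forms $A$ and $B$, let $\spec(A,B)$ be the set of $\lambda$ for which $A-\lambda B$ is singular. By the Courant--Fischer theorem, changing either form by a factor of at most $f$ changes each eigenvalue by a factor of at most $f$. We will choose a root $r$ and consider only vectors with $x(r)=0$. On these, $L_G\succeq n^{-2}I$, and $\spec(L_G,L_T)$ is the set of nonzero eigenvalues of $L_G\pinv{L_T}$.

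A \emph{grounded Laplacian} on a set $C$ is the Laplacian of a connected graph on $C\cup\setof{r}$, restricted to such vectors. Its \emph{Schur complement} onto $C'\subseteq C$ is the form obtained by minimizing over the coordinates outside $C'$. This is a grounded Laplacian on $C'$ whose diagonal entries are no larger than before. We also regard it as a form on $\mathbb{R}^C$.

We will twice use the following fact. If $\delta_v>0$ is at least the weighted degree of $v$ in some graph, then the graph has a two-coloring in which
\begin{equation}\label{eq:color}
\text{every $v$ sends weight at most $2\delta_v/3$ to its own color.}
\end{equation}
Indeed, recoloring a vertex that violates this condition increases the weight between the colors by at least $\delta_v/3$. If the $\delta_v$ are moderate, this happens only $N^{O(1)}$ times.

We begin with the chain of Schur complements.

\begin{lemma}\label{lem:chain}
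Let $A$ be a grounded Laplacian on $C$ with $A\succeq N^{-2}I$ and $\Tr A\leq N^2$. There are sets $C=C_0\supseteq C_1\supseteq\dotsb$, empty after $O(\ell)$ steps, with the following property. If $A_i$ is the Schur complement of $A$ onto $C_i$ and $\Delta_i$ is its diagonal, then
\[
\Delta_i(x)\leq16^{j-i}A(x)\qquad\text{whenever $i<j$ and $x$ vanishes on $C_j$.}
\]
\end{lemma}

\begin{proof}
We maintain a diagonal matrix $M_i\succeq\Delta_i$ on $C_i$, starting from $M_0=\Delta_0$. Let $Y=\setof{v\in C_i:\Delta_i(v,v)\geq M_i(v,v)/2}$. Color $C_i$ as in~\eqref{eq:color}, using the graph of $A_i$ and $\delta_v=\Delta_i(v,v)$. Let $F$ be the color class of $Y$ with the larger sum of $\delta_v$, and put $C_{i+1}=C_i\setminus F$. Then $\Tr\Delta_{i+1}\leq\frac12\Tr M_i$. By diagonal dominance, $A_i\succeq\Delta_i/3\succeq M_i/6$ on vectors supported on $F$.

Let $\Pi x$ be the vector on $C_i$ that agrees with $x$ on $C_{i+1}$ and minimizes $A_i$. By the maximum principle, the matrix $\Pi$ is nonnegative with row sums at most $1$. Define a diagonal matrix on $C_{i+1}$ by $M'(u,u)=\sum_v\Pi(v,u)M_i(v,v)$. Then $\Tr M'\leq\Tr M_i$, and $M_i(\Pi x)\leq M'(x)$ by convexity. Set
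\[
M_{i+1}=\Delta_{i+1}+M'/8 .
\]
We have $\Tr M_{i+1}\leq\frac58\Tr M_i$. Every diagonal entry of a Schur complement of $A$ is at least $N^{-2}$, so $C_i$ is empty after $O(\ell)$ steps.

Finally, $x-\Pi x$, as a vector on $C_i$, is supported on $F$, and $A_i(x-\Pi x)=A_i(x)-A_{i+1}(x)\leq A(x)$. Hence
\[
M_i(x)\leq2M_i(x-\Pi x)+2M_i(\Pi x)\leq12A(x)+16M_{i+1}(x).
\]
If $x$ vanishes on $C_j$ then $M_j(x)=0$, and iterating gives $M_i(x)\leq16^{j-i}A(x)$.
\end{proof}

The next lemma contains the main idea. It treats graphs that have many leaves.

\begin{lemma}\label{lem:leaves}
Let $A$ be as in Lemma~\ref{lem:chain}. Let $\widehat G$ be a graph with at most $N$ vertices, obtained from the graph of $A$ by attaching to each $v\in C$ a set $B_v$ of new leaves, the leaf $b$ by an edge of weight $s_b\in[1,N]$. Suppose that
\begin{equation}\label{eq:leaves}
\sum_{b\in B_v}\min(s_b,A(v,v))\geq\frac P4A(v,v)\qquad\text{for all $v\in C$.}
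\end{equation}
Then there is a tree $\widehat T$ on the vertices of $\widehat G$, with moderate weights, such that $\spec(L_{\widehat G},L_{\widehat T})$ is covered by $O(\ell/t)$ intervals of ratio $24$ and $O(t)$ intervals of ratio $8K$.
\end{lemma}

\begin{proof}
Keep every $t$-th set from Lemma~\ref{lem:chain} and renumber, obtaining $C=C_0\supseteq\dots\supseteq C_J=\emptyset$ with $J=O(\ell/t)$. Define
\[
D_j=2K^{j-1}\Delta_j,\qquad E_j=K^jA_j+D_j .
\]
As $A_j\preceq2\Delta_j$, we have $K^jA_j\preceq KD_j$. If $x$ vanishes on $C_j$, then $\Delta_i(x)\leq(K/2)^{j-i}A(x)$ for $i<j$, and so
\begin{equation}\label{eq:sum}
\sum_{i=0}^{J-1}E_i(x)\leq\sum_{i<j}\left(K^i+2^{1+i-j}K^{j-1}\right)A(x)\leq4K^{j-1}A(x).
\end{equation}

\emph{The weights.} Since $P\geq8J$, we can greedily choose disjoint subsets $B_{v,0},\dots,B_{v,J-1}$ of $B_v$ that each contribute at least $\frac{P}{8J}A(v,v)$ to the sum in~\eqref{eq:leaves}. For $v\in C_j$ and $b\in B_{v,j}$, we say that $b$ has \emph{level} $j$. Let $\omega_b$ be the largest number such that
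\[
\omega_b\leq K^{j-2}\min(s_b,\Delta_j(v,v))
\quad\text{and}\quad
\rho_b=s_b/\omega_b\in\setof{\sigma^i:i\in\mathbb{Z}}.
\]
Note that $\rho_b\geq K^{2-j}$. The function $\min(s,a)/a$ is nonincreasing in $a$, and $\Delta_j(v,v)\leq A(v,v)$. As $K\geq8J$, it follows that
\begin{equation}\label{eq:enough}
\Omega_{v,j}:=\sum_{b\in B_{v,j}}\omega_b\geq\frac{K^{j-2}}{\sigma}\cdot\frac{P}{8J}\,\Delta_j(v,v)\geq K^j\Delta_j(v,v).
\end{equation}
For a leaf $b\in B_v$ with no level, set $\omega_b=s_b$, $\rho_b=1$ and $u_b=v$.

\emph{The tree.} Assign each edge in the graph of $A_j$ to an endpoint with the smaller diagonal entry, and each edge $(v,r)$ to $v$. The edges assigned to $v$ weigh at most $\Delta_j(v,v)$ in total. Every leaf $b\in B_{v,j}$ of level $j$ now independently picks a vertex $u_b$. For each edge $(v,u)$ of weight $a$ assigned to $v$, it picks $u$ with probability $K^ja/\Omega_{v,j}$. By~\eqref{eq:enough} these probabilities sum to at most $1$, and with the remaining probability it picks $v$. The tree $\widehat T$ joins each $v\in C$ to $r$ with weight $\sum_jD_j(v,v)$, and each leaf $b$ to $u_b$ with weight $\omega_b$. These weights are moderate because $K^J=N^{O(1)}$.

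For $b\in B_v$ put $L_b(x)=(x(v)-x(u_b))^2$, and let $X_j$ be the sum of $\omega_bL_b$ over the leaves of level $j$. The expectation of $D_j+X_j$ is $E_j$. Because of the way edges were assigned, every term of $X_j$ satisfies
\[
\omega_bL_b\preceq2K^{j-2}\Delta_j=D_j/K\preceq E_j/K .
\]
The matrix Chernoff bound~\cite[Theorem 1.1]{Tropp} says that a sum of independent positive semi-definite $d\times d$ matrices, which has expectation $I$ and whose terms are at most $I/K$, lies between $I/2$ and $3I/2$ except with probability $2de^{-K/12}$. Apply it on $\mathbb{R}^{C_j}$, after conjugating by $E_j^{-1/2}$ and splitting $D_j$ into $K$ equal terms. With probability at least $1/2$,
\begin{equation}\label{eq:sample}
\tfrac12E_j\preceq D_j+X_j\preceq\tfrac32E_j\qquad\text{for all $j<J$.}
\end{equation}
We sample until this holds.

\emph{The eigenvalues.} Suppose that $\lambda>0$ lies in none of the intervals
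\begin{equation}\label{eq:intervals}
[K^{-j}/12,\;2K^{-j}]\quad(0\leq j<J),\qquad\quad[\sigma^i/2,\;4K\sigma^i]\quad(i\in\mathbb{Z}).
\end{equation}
We will show that $L_{\widehat G}-\lambda L_{\widehat T}$ is nonsingular. This proves the lemma, since all the eigenvalues are moderate and so only $O(t)$ intervals of the second kind contain any.

The block of $L_{\widehat G}-\lambda L_{\widehat T}$ indexed by the leaves $b$ is diagonal, with nonzero entries $s_b-\lambda\omega_b$. Eliminating $b$ puts the weights $s_b$ and $-\lambda\omega_b$ in series, which gives the weight $-\lambda\omega_bg_b$, where $g_b=1/(1-\lambda/\rho_b)$. It therefore suffices to show that
\[
\Phi=A-\lambda\sum_{j=0}^{J-1}Y_j,\qquad\text{where}\quad Y_j=D_j+\sum_{b\text{ of level }j}g_b\,\omega_bL_b,
\]
is nonsingular.

If $\lambda\leq\rho_b$, then $\lambda<\rho_b/2$ and $1\leq g_b\leq2$. Otherwise $\lambda>4K\rho_b$ and $-1/(4K-1)\leq g_b<0$. By~\eqref{eq:sample}, $X_j\preceq\frac32(K+1)D_j\preceq\frac12(4K-1)D_j$, and so
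\begin{equation}\label{eq:Y}
D_j/2\preceq Y_j\preceq3E_j .
\end{equation}
We claim that
\begin{equation}\label{eq:negative}
\text{if $\lambda>2K^{-j}$, then $\lambda Y_j\succeq\theta A_j$ for some $\theta>1$.}
\end{equation}
If $\lambda\leq K^{2-j}$, then $g_b\geq1$ for all $b$ of level $j$, and $Y_j\succeq D_j+X_j\succeq K^jA_j/2$. If $\lambda>K^{2-j}$, we use $Y_j\succeq D_j/2\succeq K^{j-1}A_j/2$. In both cases~\eqref{eq:negative} follows.

Let $j$ be the least index in $\setof{0,\dots,J-1}$ with $\lambda>2K^{-j}$, or $j=J$ if there is none. The space $\mathbb{R}^C$ is the direct sum of two subspaces: the vectors that vanish on $C_j$, and the vectors with $A(x)=A_j(x)$. The first is zero if $j=0$. Otherwise $\lambda<K^{1-j}/12$ by~\eqref{eq:intervals}, and $\Phi$ is positive definite on it by~\eqref{eq:sum} and~\eqref{eq:Y}. The second is zero if $j=J$. Otherwise $\Phi$ is negative definite on it by~\eqref{eq:negative}, as every $Y_i$ is positive semi-definite. So $\Phi$ has $|C|$ nonzero eigenvalues.
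\end{proof}

We next find sets $Q_S$ whose contraction turns many vertices of $G$ into approximate leaves. The proof is a variant of expander decomposition~\cite{KVV}, preceded by a step that deals with very uneven weights.

\begin{lemma}\label{lem:pieces}
There are a root $r\in V$, a possibly empty family $C$ of disjoint subsets of $V\setminus\setof{r}$, and a partition of each $S\in C$ into nonempty sets $Q_S$ and $B_S$, with the following properties. Let $Z$ be the set of vertices other than $r$ that lie in no $S\in C$, and let $W$ be the space of vectors that are constant on every $Q_S$. For some $f=P^{O(1)}$:
\begin{enumerate}
\item[(a)] Every $b\in B_S$ sends weight at least $\deg(b)/6$ to $Q_S$, and
\[
\sum_{b\in B_S}\min(\deg(b),\cut(S))\geq\frac P4\cut(S).
\]
\item[(b)] There is a tree $T_0$ on $Z\cup\setof{r}$, with moderate weights, such that $L_G\approx_fL_{T_0}$ on the vectors supported on $Z$.
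\item[(c)] There are trees $T_S$ on $Q_S\cup\setof{c_S}$, where $c_S$ is a new vertex, with moderate weights and such that, as forms in $x$,
\[
\min_{y\in W}L_G(x+y)\;\approx_f\;M(x):=\sum_{S\in C}\min_{x(c_S)}L_{T_S}(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Clusters.} Call $X\subseteq V$ \emph{tight} if it is a single vertex, or if $|X|\leq P$ and, for some $\tau>0$, the set $X$ is a connected component of the edges of weight at least $\tau$ and $\cut(X)\leq P^2\tau$. Any two tight sets are nested or disjoint, so the maximal ones partition $V$. We call them \emph{clusters}. Choose a representative vertex in each cluster, and let $r$ be one of the representatives. Let $F_X$ be a maximum-weight spanning tree of $G[X]$ for each cluster $X$, and let $F$ be the union of these trees. Let $G^*$ be the graph obtained by contracting each cluster to its representative. Write $d(v)$ for degrees in $G^*$, and $\vol$ for sums of these degrees. We identify a set of vertices of $G^*$ with the union of their clusters.

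Each edge of $G[X]$ has stretch at most $P$ over $F_X$, so $L_{G[X]}\preceq P^3L_{F_X}$. If $|X|>1$, every edge of $F_X$ has weight at least $\tau$, so $(x(u)-x(v))^2\leq(P/\tau)L_{F_X}(x)$ for $u,v\in X$. Let $L'$ be the Laplacian of the edges between clusters. Moving the ends of these edges to their representatives, and using $\cut(X)\leq P^2\tau$, we get $L'\preceq3L_{G^*}+3P^3L_F$ and $L_{G^*}\preceq3L'+3P^3L_F$. Thus
\begin{equation}\label{eq:clusters}
L_G\approx_{O(P^3)}L_F+L_{G^*} .
\end{equation}

We claim that every nonempty union of clusters $S\neq V$ with $\vol(S)\geq3P^2\cut(S)$ satisfies
\begin{equation}\label{eq:rich}
\sum_{v\in S}\min(\deg(v),\cut(S))\geq P\cut(S).
\end{equation}
Suppose that~\eqref{eq:rich} fails, and put $c=\cut(S)$. The set $Y=\setof{v\in S:\deg(v)\geq c}$ has fewer than $P$ elements, and the degrees in $S\setminus Y$ sum to less than $Pc$. Consider an edge in $S$ of weight at least $2c$, and let $X$ be its component among the edges of weight at least $2c$. Then $X\subseteq Y$. Counting separately the edges from $X$ to $Y\setminus X$, to $S\setminus Y$ and to $V\setminus S$, we find $\cut(X)\leq(P^2/4)2c+Pc+c\leq P^2c$. So $X$ is tight, and the edge lies inside a cluster. Hence the edges in $S$ between different clusters weigh less than $(P^2/2)2c+Pc$ in total. This gives $\vol(S)<2(P^2+P)c+c\leq3P^2c$, proving the claim.

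\emph{The family $C$.} Put $\phi=P^{-3}$ and $\psi(a)=\phi\,a\ln(eN^2/a)$. Call a nonempty set $S$ of vertices of $G^*$ with $r\notin S$ \emph{admissible} if $\cut(S)\leq\psi(\vol(S))$. Volumes of such sets lie in $[1,N^2]$. So $\cut(S)\leq\phi\vol(S)$ implies that $S$ is admissible, and every admissible set satisfies~\eqref{eq:rich}, because $\phi(1+2\ell)\leq1/(3P^2)$. Suppose that an admissible set is split into parts of volumes $a\leq a'$, joined by weight at most $\phi a/3$. Since
\[
\psi(a)+\psi(a')-\psi(a+a')\geq\phi\,a\ln2\geq2\phi a/3,
\]
one of the parts is admissible.

Let $Z^*$ initially contain all representatives but $r$. Consider the conditions
\begin{align}
L_{G^*}(x)&\geq\frac{\phi^2}{2}\sum_{v\in Z^*}d(v)x(v)^2&&\text{for all $x$ supported on $Z^*$,}\label{eq:outside}\\
L_{G^*[S]}(x)&\geq\frac{\phi^2}{18}\min_{\mu}\sum_{v\in S}d(v)(x(v)-\mu)^2&&\text{for all $x$,}\label{eq:inside}
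\end{align}
in which the sums run over representatives. By Cheeger's inequality~\cite{Chung}, thresholding the absolute value of a vector that violates~\eqref{eq:outside} gives a nonempty $S\subseteq Z^*$ with $\cut(S)\leq\phi\vol(S)$. Likewise, thresholding a vector that violates~\eqref{eq:inside} splits $S$ into two parts joined by at most $\phi/3$ times the smaller volume. As long as~\eqref{eq:outside} fails, we may therefore find an admissible $S\subseteq Z^*$, pass to admissible subsets until~\eqref{eq:inside} holds, add the resulting set to $C$, and delete it from $Z^*$. In the end~\eqref{eq:outside} holds, and every $S\in C$ satisfies~\eqref{eq:rich} and~\eqref{eq:inside}.

\emph{Part (a).} Color $G[S]$ as in~\eqref{eq:color}, with $\delta_v=\deg(v)$. Call $v\in S$ \emph{good} if it sends weight at most $\deg(v)/6$ out of $S$. A good vertex sends at least $\deg(v)/6$ to the other color. The degrees of the vertices that are not good sum to at most $6\cut(S)$. So the good vertices of one of the colors contribute at least $\frac{P-6}{2}\cut(S)\geq\frac P4\cut(S)$ to~\eqref{eq:rich}. Let these form $B_S$, and let $Q_S=S\setminus B_S$.

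\emph{Part (b).} Let $T_0$ consist of the trees $F_X$ of the clusters in $Z\cup\setof{r}$, together with an edge $(v,r)$ of weight $d(v)$ for each $v\in Z^*$. Now use~\eqref{eq:clusters}, \eqref{eq:outside} and $L_{G^*}(x)\leq2\sum_vd(v)x(v)^2$.

\emph{Part (c).} Let $T'_S$ be the tree on $S\cup\setof{c_S}$ that consists of the trees $F_X$ with $X\subseteq S$, together with an edge $(v,c_S)$ of weight $d(v)$ for each representative $v\in S$. Let $M'$ be the sum over $S$ of the Schur complements of $L_{T'_S}$ onto $Q_S$. Then
\[
\frac{\phi^2}{18}M'(x)\leq\min_{y\in W}(L_F+L_{G^*})(x+y)\leq2M'(x).
\]
The left inequality follows from~\eqref{eq:inside}, as $M'(x+y)=M'(x)$. For the right one, extend $x$ from each $Q_S$ so as to minimize $L_{T'_S}$, shift the extension to make it zero at $c_S$, and use zero on $Z\cup\setof{r}$. The resulting vector $z$ lies in $x+W$, and $L_F(z)+2\sum_vd(v)z(v)^2\leq2M'(x)$.

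It remains to remove $B_S$. The tree $T'_S$ is a union of trees on the sets $X\cup\setof{c_S}$, which share only $c_S$. The Schur complement of each onto $(X\cap Q_S)\cup\setof{c_S}$ is a connected graph with at most $P+1$ vertices, and so is within a factor $(P+1)^3$ of its maximum-weight spanning tree. Let $T_S$ be the union of these spanning trees. Its weights are moderate, because Schur complements preserve effective resistances and those of $T'_S$ are moderate. With~\eqref{eq:clusters}, this proves~(c).
\end{proof}

We will combine these trees by putting their weights on widely separated scales. A \emph{layered forest} is a weighted forest on $V$ whose edges are partitioned into layers $F_1,\dots,F_k$. Let $W_i$ be the space of vectors that have equal values at the two ends of every edge in $F_{i+1}\cup\dots\cup F_k$. For a positive semi-definite form $M$ with nullspace $W_0$, the forms
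\[
M^{(i)}(x)=\min_{y\in W_{i-1}}M(x+y)\qquad\text{and}\qquad L_{F_i}(x)
\]
are positive definite on $W_i/W_{i-1}$. We call $\spec(M^{(i)},L_{F_i})$, computed on this space, the $i$-th \emph{layer spectrum} of $M$. Changing $M$ by a factor $f$ changes each $M^{(i)}$ by at most that factor. The following is a quantitative form of a known principle for graded matrices~\cite{SZ}.

\begin{lemma}\label{lem:layers}
Given a layered tree on $V$ with moderate weights, let $\Sigma_1,\dots,\Sigma_k$ be the layer spectra of $L_G$. There is a $\Lambda=N^{O(1)}$ such that, if $T$ is obtained by multiplying the weights in each $F_i$ by $\Lambda^i$, then every element of $\spec(L_G,L_T)$ is within a factor $4$ of an element of $\bigcup_i\Lambda^{-i}\Sigma_i$.
\end{lemma}

\begin{proof}
We have $L_G\approx_R\sum_iL_{F_i}$ for some $R=N^{O(1)}$, as both graphs are connected and have moderate weights. Write $x=\sum_jx_j$, where $x_j$ lies in the $L_G$-orthogonal complement of $W_{j-1}$ in $W_j$. Then $L_G(x)=\sum_jL_G(x_j)$ and $L_G(x_j)=L_G^{(j)}(x_j)$.

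Put $|x|_i=L_{F_i}(x)^{1/2}$, so that $|x_j|_i=0$ for $i>j$. Adding a suitable vector of $W_{j-1}$ to $x_j$ makes its differences vanish on all layers other than $F_j$, without changing those on $F_j$. Hence $L_G(x_j)\leq R\,|x_j|_j^2$, and $|x_j|_i\leq R\,|x_j|_j$ for all $i$. The numbers $a_i=\Lambda^{i/2}|x_i|_i$ and $a'_i=\Lambda^{i/2}|x|_i$ therefore satisfy
\[
|a'_i-a_i|\leq R\sum_{j>i}\Lambda^{(i-j)/2}a_j .
\]
For $\Lambda=(2R+1)^2$, this gives $\norm{a'-a}_2\leq\norm{a}_2/2$. So $L_T(x)=\norm{a'}_2^2$ is within a factor $4$ of $\sum_j\Lambda^jL_{F_j}(x_j)$. Relative to this last form, the spectrum of $L_G$ is exactly $\bigcup_j\Lambda^{-j}\Sigma_j$.
\end{proof}

Layers also let us dispense with the extra vertices $c_S$.

\begin{lemma}\label{lem:centers}
Let $M$ be the form in Lemma~\ref{lem:pieces}(c). There is a layered forest, consisting of a tree on each $Q_S$, that has moderate weights and $O(\ln\ell)$ layers, and for which each layer spectrum of $M$ is covered by two intervals of ratio $O(\ell^2)$.
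\end{lemma}

\begin{proof}
We build the layers from the last to the first, and call the components of the edges chosen so far \emph{blocks}. The last layer consists of the edges of the trees $T_S$ that do not meet $c_S$. Each block $\beta\subseteq Q_S$ now contains one neighbor of $c_S$. Let $\nu(\beta)$ be the weight of the edge from $c_S$ to that neighbor. Shifting every block so that this neighbor has value zero shows that all eigenvalues of the last layer equal $1$. On vectors that are constant on blocks,
\[
M(x)=\sum_S\min_\mu\sum_{\beta\subseteq Q_S}\nu(\beta)(x(\beta)-\mu)^2 .
\]
At the cost of a factor $2$, we assume that each $\nu(\beta)$ is a power of two.

Every further layer will merge some disjoint collections of blocks, each contained in one $Q_S$, and $\nu$ is added up when blocks merge. To merge $p$ blocks, we join a block $\beta_0$ of largest $\nu$ to every other block $\beta$ by an edge of weight $\nu(\beta)$, with any endpoints in these blocks. The collection contributes to the layer spectrum the eigenvalues of
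\[
\min_\mu\sum_\beta\nu(\beta)(x(\beta)-\mu)^2
\qquad\text{relative to}\qquad
\sum_\beta\nu(\beta)(x(\beta)-x(\beta_0))^2 .
\]
These lie in $[1/(2p),1]$. If all $\nu(\beta)$ are equal, they lie in $\setof{1/p,1}$, since the nonzero Laplacian eigenvalues of the star on $p$ vertices lie in $\setof{1,p}$.

The initial blocks have $O(\ell)$ distinct weights. Using the binary expansion of the number of blocks of each weight, divide those in each $Q_S$ into $O(\ell^2)$ groups, each consisting of $2^a$ blocks of equal weight for some $a\leq\log_2N$. For each $j=0,\dots,\lfloor\log_2\log_2N\rfloor$ we form one layer. In every group for which the $j$-th binary digit of $a$ is $1$, this layer merges the current blocks $2^{2^j}$ at a time. Its spectrum lies in $\{2^{-2^j},1\}$. After these layers every group is a single block. One more layer merges the $O(\ell^2)$ groups in each $Q_S$.
\end{proof}

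\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Apply Lemma~\ref{lem:pieces}. If $C$ is empty, take $T=T_0$. Otherwise, describe a vector in $W$, outside $Z$, by its values $x(S)$ on the sets $Q_S$ and its values $x(S)+y(b)$ at the vertices $b\in B_S$. Let $\Gamma(x,y)$ be the minimum of $L_G$ over the values on $Z$. Put
\[
A(x)=\Gamma(x,0),\qquad s_b=\deg(b),\qquad \Theta(y)=\sum_bs_by(b)^2 .
\]
The form $A$ is obtained from $L_G$ by contracting every $S\in C$ and taking a Schur complement. So it is a grounded Laplacian on $C$ with $A\succeq N^{-2}I$. Moreover $A(S,S)\leq\cut(S)$. This gives $\Tr A\leq N^2$ and, with part~(a), condition~\eqref{eq:leaves}.

Part~(a) also gives $\Gamma(x,y)\geq\Theta(y)/6$, while $\Gamma(0,y)\leq2\Theta(y)$. By the triangle inequality, $\Gamma\preceq2A+4\Theta$ and $A\preceq2\Gamma+4\Theta$. Therefore
\begin{equation}\label{eq:model}
\Gamma\approx_{32}A+\Theta .
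\end{equation}
The right side is $L_{\widehat G}$, where $\widehat G$ is the graph of $A$ with each $b\in B_S$ attached to $S$ by an edge of weight $s_b$. Let $\widehat T$ be the tree that Lemma~\ref{lem:leaves} provides for $\widehat G$.

Let $F_1=T_0$. Let $F_2$ be $\widehat T$, with each $S\in C$ replaced by a fixed vertex of $Q_S$. Let $F_3,\dots,F_k$ be the layers from Lemma~\ref{lem:centers}, in order. The layers $F_2,\dots,F_k$ form a tree on $V\setminus Z$ that meets $T_0$ only in $r$, so we have a layered tree on $V$. For this tree, $W_1$ is the space of vectors supported on $Z$, and $W_2=W$. The layer spectra of $L_G$ are covered as follows.
\begin{itemize}
\item The first is covered by one interval of ratio $P^{O(1)}$, by part~(b).
\item The second is covered by $O(\ell/t)$ intervals of ratio $O(1)$ and $O(t)$ intervals of ratio $O(K)$, by~\eqref{eq:model} and Lemma~\ref{lem:leaves}, since $L_G^{(2)}=\Gamma$.
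\item Each of the other $O(\ln\ell)$ is covered by two intervals of ratio $P^{O(1)}$, by part~(c) and Lemma~\ref{lem:centers}, since $W_{i-1}\supseteq W$ for $i\geq3$.
\end{itemize}
Let $T$ be the tree given by Lemma~\ref{lem:layers}. Then $\spec(L_G,L_T)$ is covered by $O(\ell/t+t+\ln\ell)=O(\ell/t)$ intervals, and the logarithms of their ratios sum to
\[
O\left(\ell/t+t\ln K+\ln\ell\,\ln P\right)=O\left(t^2+(\ell\ln\ell)/t\right)=O(t^2).
\]
The weights and eigenvalues lie in the stated range because $\Lambda^k=e^{O(\ell\ln\ell)}$.

Every step takes time polynomial in $N$. In particular, Gaussian elimination tests~\eqref{eq:sample}, \eqref{eq:outside} and~\eqref{eq:inside}, and finds a violating vector if there is one. The sampling is performed at most twice in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Replace each interval $[l,u]$ by $[l/f,fu]$. The product of the ratios grows by a factor $f^{O(\ell/t)}=e^{O(t^2)}$.
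\end{proof}

To count iterations we multiply Chebyshev polynomials, one for each interval. This method goes back to Axelsson~\cite{Axelsson}; see~\cite{SCH} for a recent treatment with many intervals. We include a proof of the version we need.

\begin{theorem}\label{thm:pcg}
Suppose that the nonzero eigenvalues of $L_G\pinv{L_T}$ lie in $\bigcup_{i=1}^h[l_i,u_i]$, and let $\kappa\geq4$ be at least $\max_iu_i/\min_il_i$. Then PCG, started from zero, reaches accuracy $\epsilon$ within
\[
\ceiling{\log_2(1/\epsilon)}\,(2\ln\kappa)^h\prod_{i=1}^h\sqrt{u_i/l_i}
\]
iterations.
\end{theorem}

\begin{proof}
For every polynomial $p$ of degree $d$ with $p(0)=1$, the accuracy of PCG after $d$ iterations is at most the largest value of $|p|$ on the nonzero eigenvalues. Taking powers, it suffices to find such a $p$ with $|p|\leq1/2$ on the intervals and $d\leq(2\ln\kappa)^h\prod_i\sqrt{u_i/l_i}$.

Merging intervals that overlap only decreases this bound, so assume that they are disjoint. We treat them from left to right, starting with $p=1$. Suppose that $p$ has degree $d$, that its roots lie in the intervals already treated, and that $|p|\leq1/2$ on those intervals. On the next interval $[l,u]$, we have $|p|\leq\kappa^d$. The Chebyshev polynomial of degree $q$ for $[l,u]$, scaled to equal $1$ at zero, has its roots in $[l,u]$. Its absolute value is at most $1$ on $[0,u]$ and at most $2e^{-2q\sqrt{l/u}}$ on $[l,u]$. Multiply $p$ by this polynomial, with
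\[
q=\ceiling{\tfrac12\sqrt{u/l}\,(d\ln\kappa+\ln4)} .
\]
The product has absolute value at most $1/2$ on $[l,u]$ and on the earlier intervals, and $d+q+1\leq(d+1)\cdot2\sqrt{u/l}\,\ln\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Theorem~\ref{thm:spectrum}, or by Corollary~\ref{cor:robust} in the case of $L_H$, we may apply Theorem~\ref{thm:pcg} with $h=O(\ell/t)$, $\ln\kappa=O(\ell\ln\ell)$ and $\prod_iu_i/l_i=e^{O(t^2)}$. Then $(2\ln\kappa)^h=e^{O((\ell\ln\ell)/t)}=e^{O(t^2)}$. The number of iterations is thus $e^{O(t^2)}\ln(1/\epsilon)$, and $t^2=O((\log N\log\log N)^{2/3})$.
\end{proof}

\end{document}
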